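# SP-Audit: Optimal Loss-Preserving Speedups for Selfish Personalized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that borrows gradients from its peers hopes to obtain the model it would have trained alone, only sooner. Non-convex guarantees for selfish personalization promise less: a stationary point, whose loss may be much higher. We ask how much faster a client can reach the *loss* of its own training run when $n$ unknown clients out of $M$ resemble it, and give upper and lower bounds that match up to logarithms. Suppose all peers are queried at the same model, as in weighted-SGD methods such as SP-CACW. For long runs and an identically distributed cluster, the optimal speedup is then $\max\{1,n/\sqrt M\}$, far below $n$. As the bias inside the cluster grows, the speedup drops in jumps to the square root, cube root and higher roots of this value. If different peers may be queried at different models, our algorithm *SP-Audit* recovers the full speedup $n$.

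## 1 Introduction

In selfish personalization, one target client uses a federation solely to minimize its own risk. Kiselman and Levy (2026) study the natural protocol: the target broadcasts its model, every peer returns a stochastic gradient, and the target takes a weighted step. When $n$ clients share the target's distribution and the peers' biases are constant, they bound the average squared gradient norm of their method, SP-CACW, by $O(\sigma/\sqrt{nT})$ after $T$ rounds. This is the $n$-fold speedup of an oracle that knows the cluster.

Their experiments compare the accuracy of the trained models. On a non-convex loss, stationarity and model quality can come apart. A bound on the average gradient tolerates a few bad steps, and a few bad steps can miss the entrance to a deep valley. This raises the question:

> *How much of the cluster speedup remains if the target must reach the loss that it would eventually have reached alone?*

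Our contributions are the following.

- We determine the optimal speedup of **broadcast** algorithms. For a run of $N$ steps it is
$$\max\Big\{1,\Big(\frac{n}{\max\{\sqrt M,\,M/N\}}\Big)^{1/k}\Big\},$$
where the integer $k$ is a step function of the bias inside the cluster (Section 3). In particular, a cluster of size $\sqrt M$ gives no speedup in the worst case.

- We introduce **SP-Audit**, which steps speculatively and has different peers check different past models. Its speedup is $\max\{1,\min\{n,nN/M\}\}$, and this is optimal (Section 4).

- We thereby separate the two protocols. They are equivalent when the cluster is known. When it is hidden, broadcasting loses a factor of at least $\min\{n,\sqrt M\}$ on long runs.

These statements hold up to logarithmic factors. The algorithms need neither constant biases nor separation between clusters.

**Related Work.** Earlier analyses of collaboration for a target client use known discrepancies (Even et al., 2022), similar Hessians (Chayti et al., 2021), well-separated clusters (Werner et al., 2023), or exact gradient similarities (Philippenko et al., 2025). Tupitsa et al. (2024) match the oracle's bounds provided that an auxiliary problem on the target's loss is solved accurately at every step. For general non-convex losses, this literature guarantees stationarity.

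Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) show that adapting to unknown useful sources can be impossible for a single statistical task. A training run is a long sequence of tasks, so the cost of exposing a peer can be spread over many steps. Our results quantify how far this helps.

We borrow two kinds of tools. **(i) Testing:** even-moment statistics and moment-matching priors go back to Lepski et al. (1999) and Ingster and Suslina (2003). We use a Hermite expansion as in Cai and Low (2011). Our single-step test is a vector-valued relative of the tolerant tests of Kania et al. (2025). **(ii) Verification:** Gorbunov et al. (2022) use random validators that recompute gradients exactly on shared data, which private data rules out here. Recursive rewinding comes from interactive coding (Schulman, 1992).

## 2 Problem Setup

**Selfish Personalization.** Client $i\in\{0,\dots,M-1\}$ has risk $f^{(i)}(w)=\mathbb E_{\xi\sim\mathcal D^{(i)}}\ell(w;\xi)$ on $\mathbb R^d$. Client $0$ is the target, and we write $f=f^{(0)}$. The bias of client $i$ is $b^{(i)}(w)=\nabla f^{(i)}(w)-\nabla f(w)$.

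In each round, every client receives a model and returns $\nabla\ell(w;\xi)$ for a fresh, independent sample. In the **broadcast** protocol all clients receive the same model. In the **individual** protocol the models may differ. The target may process the answers in any way.

**Assumption 2.1 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2 (Bounded Variance).** At every $w$, the answer of client $i$ has mean $\nabla f^{(i)}(w)$ and expected squared distance at most $\sigma^2$ from that mean.

**Assumption 2.3 (Hidden Cluster).** An unknown set $I_0\ni0$ of at least $n$ clients satisfies $\|b^{(i)}(w)\|\le\zeta$ for all $w$.

The other clients' biases are arbitrary. The parameters $L,\sigma,n,\zeta$ are known.

**Preserving the Loss.** Fix a length $N$ and an accuracy $\varepsilon$. An *accurate run* is a sequence
$$w_0=0,\qquad w_{t+1}=w_t-c_t/L,\qquad \|c_t-\nabla f(w_t)\|\le\varepsilon\qquad(0\le t<N).$$
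Let $V(f)$ be the supremum of $f(w_N)$ over all accurate runs.

**Definition 2.1.** An algorithm is *loss-preserving* if, on every instance in every dimension, it returns $\hat w$ with $f(\hat w)\le V(f)$ with probability at least $2/3$.

This requirement is lenient, since the algorithm need only match the *worst* accurate run and may get there by any route. Our algorithms produce an accurate run itself.

Training alone produces one in $\tilde O(T_0)$ rounds, where
$$T_0=N\sigma^2/\varepsilon^2.$$
An algorithm that uses $T$ rounds has *speedup* $T_0/T$. Throughout, we assume $\zeta\le\varepsilon/16$, so that the cluster is useful, and $\sigma^2\ge n\varepsilon^2$, so that noise is the bottleneck. We set $\Lambda=\lceil C\log(2MN)\rceil$ for a large absolute constant $C$.

## 3 The Basic Approach: Broadcasting

**Design Philosophy: Certifying a Step by Agreement.** The target cannot afford to check each direction on its own data. It can instead keep an active set $A\supseteq I_0$, initially all clients. If fewer than $n$ active clients have a true gradient farther than $r$ from a vector $c$, then some cluster member is within $r$ of $c$. Hence $\|c-\nabla f(w)\|\le r+\zeta$.

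**Formulation: Two Primitives.** By median of means (Lemma A.1), each of the following takes $O(\Lambda\sigma^2/r^2)$ broadcast rounds when $r\le\sigma$.

- $\mathrm{Prune}(w,r)$ estimates each active gradient to within $r$. It removes every client whose estimate is farther than $3r$ from the target's.
- $\mathrm{Average}(w,r)$ estimates $|A|^{-1}\sum_{i\in A}\nabla f^{(i)}(w)$ to within $r/\sqrt{|A|}$.

If the estimates are accurate and $r\ge\zeta$, the triangle inequality shows that after pruning,
$$I_0\subseteq A\qquad\text{and}\qquad\|b^{(i)}(w)\|\le5r\quad\text{for all }i\in A.\tag{1}$$

We measure agreement by a moment of order $2k$. For an integer $k\ge1$, define
$$m=\max\{\sqrt M,\,M/N\},\qquad S_k=\max\{1,(n/m)^{1/k}\},$$
$$\tau=\frac{\varepsilon}{100}\Big(\frac nm\Big)^{1/(2k)},\qquad \rho=\frac{\varepsilon}{100}\Big(\frac nM\Big)^{1/(2k)},\qquad \Phi_0=n(\varepsilon/2)^{2k}.$$

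**Algorithm 1.** Start at $w=0$ and repeat until $N$ steps are accepted.

1. Call $\mathrm{Prune}(w,\tau)$ and set $c\leftarrow\mathrm{Average}(w,\tau)$.
2. Estimate $\Phi=\sum_{i\in A}\|\nabla f^{(i)}(w)-c\|^{2k}$ to within $\Phi_0/4$.
3. If the estimate is at most $\Phi_0/2$, accept: $w\leftarrow w-c/L$.
4. Otherwise draw $U$ uniformly from $[0,1]$ and call $\mathrm{Prune}(w,\max\{\rho,\tau\sqrt U\})$.

The random precision in line 4 lets a cheap check expose either a few very biased peers or many mildly biased ones.

**Theorem 3.1.** *If $\zeta\le\rho$, a broadcast algorithm produces an accurate run with probability at least $2/3$ in $O(k\Lambda^2T_0/S_k)$ rounds.* (Proof in Appendix A.1.)

### 3.1 Optimality

**Theorem 3.2.** *Let $N\ge56000$ and*
$$M\Big(\frac{\zeta}{70\varepsilon}\Big)^{2k-2}\ge60k^kn,\tag{2}$$
*where $0^0=1$. Every loss-preserving broadcast algorithm needs $\Omega(T_0/(kS_k))$ rounds if $N\ge\sqrt M$, and $\Omega(T_0/(S_k\log^2M))$ rounds otherwise.*

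*This remains true if clients also report loss values, and if the output may exceed $V(f)$ by $(f(0)-\inf f)/50$.* (Proof in Appendices A.2–A.4.)

The hard landscape is a main road with $\Theta(N)$ possible side valleys, one of which exists for the target. Every accurate run falls into that valley, but the peers' opinions about it look like their opinions about all the others. The end of the road is stationary for every client, so a stationarity guarantee does not register the failure.

For fixed $k\ge2$, the two theorems match when
$$C_k\,\varepsilon\,(n/M)^{1/(2k-2)}\le\zeta\le\tfrac1{100}\,\varepsilon\,(n/M)^{1/(2k)},$$
where $C_k$ depends only on $k$. For $k=1$ the left inequality is replaced by $M\ge60n$. Consecutive ranges are separated only by a constant factor in $\zeta$.

### 3.2 Illustrative Case Study: A Pure Cluster

Let $\zeta=0$, $M\ge60n$ and $N\ge\max\{M,56000\}$. Up to logarithms, the optimal speedups are as follows.

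| Setting | Speedup |
|---|---|
| Training alone | $1$ |
| Known cluster, either protocol | $n$ |
| Hidden cluster, broadcast | $\max\{1,n/\sqrt M\}$ |
| Hidden cluster, individual queries (Section 4) | $n$ |

The broadcast limit applies to every rule for choosing aggregation weights, including SP-CACW. In this case the hard instance has only three client distributions, all with $L$-smooth risks.

To see the effect of bias inside the cluster, take $M=n^{3/2}$. The broadcast speedup is $n^{1/4}$ until $\zeta\approx\varepsilon n^{-1/4}$. It is then $n^{1/8}$ until $\zeta\approx\varepsilon n^{-1/8}$, then $n^{1/12}$, and so on. The known-cluster speedup stays at $n$ throughout.

## 4 The Refined Approach: Auditing Past Steps

Broadcasting collects a very noisy opinion on each step from every peer. A few precise opinions would be more useful, because a random committee of about $M/n$ peers is likely to contain a cluster member. However, a precise opinion takes $\sigma^2/\varepsilon^2$ rounds, as long as a step of training alone.

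### 4.1 Overcoming Delay via Speculation

We take about $n$ cheap steps, have disjoint committees check them simultaneously, and rewind if necessary. A few very biased peers could force many long rewinds, so we also check short stretches at coarse precision. A stretch is discarded only after a proportional number of peers have been removed. This bounds the wasted work by $O(M)$ steps.

### 4.2 Final Algorithm

Suppose $n\ge400\Lambda$, and let $h$ be the largest integer with $400\Lambda2^h\le n$. Set
$$r_l=\tfrac{\varepsilon}{16}\,2^{(h-l)/2},\qquad l=0,\dots,h.$$

**Algorithm 2 (SP-Audit).** Start at $w=0$, call $\mathrm{Block}(h)$ a total of $\lceil N/2^h\rceil$ times, and return the first $N$ steps.

$\mathrm{Block}(0)$ calls $\mathrm{Prune}(w,r_0)$, sets $c\leftarrow\mathrm{Average}(w,r_0)$, stores the record $(w,c)$, and updates $w\leftarrow w-c/L$.

For $l\ge1$, $\mathrm{Block}(l)$ repeats the following *attempt* until one is kept.

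1. Call $\mathrm{Block}(l-1)$ twice, obtaining $2^l$ records.
2. Assign each active client independently to a uniformly random record $(w,c)$. Estimate its gradient at $w$ to within $r_l$. The client *complains* if the estimate is farther than $14r_l$ from $c$.
3. Call $\mathrm{Prune}(w,r_l)$ at a record with the most complaints.
4. Keep the attempt if fewer than $\Lambda2^l$ clients were removed during lines 1–3. Otherwise delete its records and restore its starting model. Removed clients stay removed.

Only line 2 uses individual queries.

**Theorem 4.1.** *Let $S=\max\{1,\min\{n,nN/M\}\}$.*

*(i) In the individual protocol, an accurate run can be produced with probability at least $2/3$ in $O(\Lambda^3T_0/S)$ rounds.*

*(ii) If $N\ge56000$ and $M\ge20n$, every loss-preserving algorithm needs $\Omega(T_0/S)$ rounds. Even with a known cluster, $\Omega(T_0/n)$ rounds are needed.*

(Proof in Appendix B.)

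**Discussion.** Up to logarithms, not knowing the cluster costs as much as $M$ extra steps of the oracle. The usual stationarity guarantee also follows: by the descent lemma, every accurate run satisfies
$$\frac1N\sum_{t<N}\|\nabla f(w_t)\|^2\le\frac{2L(f(0)-\inf f)}{N}+\varepsilon^2.$$

## 5 Conclusion

A selfish client can obtain the full speedup of its hidden cluster without giving up the loss of its own training run, provided that it sends different models to different peers. Under broadcasting, no aggregation rule achieves this.

Our lower bounds are worst-case statements in dimension $\Theta(N)$. The exact logarithmic factors, the transitions between consecutive values of $k$, and the optimal use of a limited number of distinct models per round remain open.

## A Proofs and Details for Section 3

### A.1 Proof of Theorem 3.1

**Lemma A.1 (Median of means; Nemirovski and Yudin, 1983).** *If $\mathbb E\|X-\mathbb EX\|^2\le v^2$, then $O(\Lambda\lceil v^2/r^2\rceil)$ independent copies of $X$ give an estimate within $r$ of $\mathbb EX$ with probability at least $1-e^{-\Lambda}$.*

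*Proof.* Form $8\Lambda$ averages of $\lceil36v^2/r^2\rceil$ copies each. By the Chebyshev and Hoeffding inequalities, more than half lie within $r/3$ of the mean with the stated probability. Return an average that lies within $2r/3$ of more than half of them. ∎

If $n\le m$, then $S_k=1$ and the target trains alone. Otherwise run Algorithm 1, noting that $\zeta\le\rho\le\tau\le\sigma$.

We first analyze an *ideal execution*, in which every inaccurate estimate is replaced by the true value. Write $\mu_i=\nabla f^{(i)}(w)$, $b_i=b^{(i)}(w)$ and $\bar\varepsilon=\varepsilon n^{1/(2k)}$.

**Step 1: Cost of the test.** After line 1, (1) gives $\|\mu_i-c\|\le11\tau$ on $A$. Let $X_{i,1},\dots,X_{i,2k}$ be fresh averages of $\lceil\sigma^2/\tau^2\rceil$ answers from client $i$, and put
$$Z=\sum_{i\in A}\prod_{a=1}^k\langle X_{i,2a-1}-c,\;X_{i,2a}-c\rangle.$$
By independence, $\mathbb EZ=\Phi$. Since $\mathbb E\|X_{i,a}-c\|^2\le122\tau^2$ and $\sqrt M\le m$,
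$$\sqrt{\operatorname{Var}Z}\le\sqrt M\,(122\tau^2)^k\le0.0488^k\,\Phi_0.$$
By Lemma A.1, line 2 takes $O(k\Lambda\sigma^2/\tau^2)$ rounds.

**Step 2: Accepted steps are accurate.** Acceptance implies $\Phi\le\Phi_0$. As $I_0\subseteq A$, some $i\in I_0$ has $\|\mu_i-c\|\le\varepsilon/2$. Thus $\|c-\nabla f(w)\|\le\varepsilon/2+\zeta\le\varepsilon$.

**Step 3: Rejections remove many peers.** Rejection implies $\Phi\ge\Phi_0/4$, so $\Phi^{1/(2k)}\ge\bar\varepsilon/4$. For $A'\subseteq A$, let
$$B(A')=\Big(\sum_{i\in A'}\|b_i\|^{2k}\Big)^{1/(2k)}.$$
Let $\bar b$ and $\bar\mu$ be the means of $b_i$ and $\mu_i$ over $A$. Then $\mu_i-c=b_i-\bar b+(\bar\mu-c)$, so the Minkowski and Jensen inequalities give
$$\Phi^{1/(2k)}\le2B(A)+|A|^{1/(2k)-1/2}\,\tau\le2B(A)+\bar\varepsilon/100.$$
Hence $B(A)\ge0.12\bar\varepsilon$.

Let $A'=\{i\in A:\|b_i\|>5\rho\}$. Since $B(A\setminus A')\le5\rho M^{1/(2k)}=0.05\bar\varepsilon$, we have $B(A')\ge0.07\bar\varepsilon$.

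By (1), line 4 removes $i\in A'$ whenever $5\tau\sqrt U<\|b_i\|$. Because $\|b_i\|\le5\tau$, this has probability $(\|b_i\|/5\tau)^2\ge(\|b_i\|/5\tau)^{2k}$. The conditional expectation of the number removed is therefore at least
$$(0.07\bar\varepsilon/5\tau)^{2k}=1.4^{2k}m\ge m.$$

**Step 4: Total cost.** At most $M$ clients are ever removed, so the expected number of iterations is at most $N+M/m\le2N$. Also,
$$\mathbb E\big[\max\{\rho,\tau\sqrt U\}^{-2}\big]=\tau^{-2}\big(1+\log(\tau^2/\rho^2)\big)\le\tau^{-2}(1+\log M).$$
The expected number of rounds is thus $O(k\Lambda^2N\sigma^2/\tau^2)=O(k\Lambda^2T_0/S_k)$. Stopping at six times this bound fails with probability at most $1/6$.

Each iteration makes at most $2M+2$ estimates. The real and ideal executions therefore differ with probability at most $2N(2M+2)e^{-\Lambda}\le1/6$. ∎

### A.2 The Hard Landscape

Let $J=\lfloor N/2800\rfloor\ge20$ and $D=14J\le N/200$. Write $x=(x_0,y)\in\mathbb R\times\mathbb R^J$, and let $y_{-j}$ denote $y$ without coordinate $j$. Define
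$$H(t)=\sqrt{1+t^2}-1,\qquad \psi(t)=\int_0^t\min\{1,u_+,(N-u)_+\}\,du.$$
The main road is
$$F(x)=H(x_0-D)+\sum_{i=1}^JH(y_i).$$
For $j=1,\dots,J$, define the valley $G_j$ and its region $K_j$ by
$$u_j=x_0-13j,\qquad R_j=\sqrt{1+u_j^2+\|y_{-j}\|^2},\qquad Q_j=6+y_j-2R_j,$$
$$G_j=-3\psi(Q_j),\qquad K_j=\{Q_j\ge0\}.$$

**Lemma A.2.** *The closed sets $K_j$ are disjoint, $G_j$ vanishes outside $K_j$, and $\|\nabla G_j\|\le7$. The function $f_j=F+G_j$ is $22$-smooth, is nonnegative outside $K_j$, and satisfies $f_j(0)-\inf f_j\le4N$.*

*Any $N$ gradient steps on $f_j$ from $0$, with step size $\eta=1/22$ and gradient errors of norm at most $0.1$, end at a value at most $-N/10$.*

*Proof.* A point of $K_j\cap K_{j'}$ with $j\ne j'$ would satisfy $6+y_j\ge|u_j|+|y_{j'}|$ and $6+y_{j'}\ge|u_{j'}|+|y_j|$. Adding these gives $12\ge|u_j|+|u_{j'}|\ge13$, which is impossible.

Next, $\|\nabla Q_j\|^2\le5$ and $\|\nabla^2Q_j\|\le2$. So $\|\nabla G_j\|\le3\sqrt5<7$, and $G_j$ is $3(5+2)$-smooth. The remaining static claims hold because $F$ is nonnegative and $1$-smooth, $F(0)\le D$, and $-3N\le G_j\le0$.

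For the dynamics, drop the index on $u,R,Q$ and put $a=\psi'(Q)\in[0,1]$. Then
$$\partial_{x_0}f_j=H'(x_0-D)+\frac{6au}R,\qquad \partial_{y_j}f_j=H'(y_j)-3a,$$
$$\partial_{y_i}f_j=H'(y_i)+\frac{6ay_i}R\quad(i\ne j).$$

Three bounds hold throughout the run.

- $\|y_{-j}\|\le1$. Under this bound, the exact step multiplies each of these coordinates by a factor in $[1-7\eta,1-0.7\eta]$, and the error adds at most $0.1\eta$ to the norm.
- $y_j\ge-1$. The map $t\mapsto t-\eta H'(t)$ is increasing and exceeds $-1+0.7\eta$ at $t=-1$.
- $Q\le4+4.1\eta N\le N-1$, since $y_j$ grows by at most $4.1\eta$ per step.

While $u<-1$, we have $\partial_{x_0}f_j\in[-7,-0.7]$, so each step increases $u$ by between $1/37$ and $1$. Hence $|u|\le1$ is reached within $37D\le0.2N$ steps.

Whenever $|u|\le1$, we have $R\le\sqrt3$ and $Q\ge y_j+2.5\ge1$, so $a=1$. The next value of $|u|$ is at most $1-3.4\eta+1.1\eta\le1$, so this regime persists. In it, $y_j$ grows by at least $1.9\eta$ per step.

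At the end, $y_j\ge-1+0.8N\cdot1.9\eta\ge0.06N$. Since $\psi(Q)=Q-\frac12$ there,
$$f_j\le D+y_j+\tfrac12-3(y_j+2)\le D-2y_j\le-N/10.\qquad∎$$

**The federation.** Use the loss
$$\ell(w;\xi)=\frac{2200\varepsilon^2}{L}\Big(F+\sum_{j=1}^J\xi_jG_j\Big)\Big(\frac{Lw}{220\varepsilon}\Big),$$
with $\mathcal D^{(i)}=\mathcal N(\theta^{(i)},s^2I_J)$ and $s=\sigma/(70\varepsilon)$. The rescaling multiplies gradients by $10\varepsilon$ and smoothness constants by $L/22$. By disjointness, Assumption 2.2 holds and
$$\|b^{(i)}(w)\|\le70\varepsilon\,\|\theta^{(i)}-\theta^{(0)}\|_\infty.\tag{3}$$

If $\theta^{(0)}=e_j$, then $f$ is $L$-smooth, and its accurate runs are the rescaled runs of Lemma A.2. Therefore
$$V(f)+\frac{f(0)-\inf f}{50}\le\frac{2200\varepsilon^2}{L}\Big(-\frac N{10}+\frac{4N}{50}\Big)<0.$$
A successful output must lie in the rescaled $K_j$, and so identifies $j$. Each answer, including its loss value, depends on at most one coordinate of $\xi$, which is determined by the query point.

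### A.3 A Search Lemma

**Lemma A.3.** *Consider $J'\ge20$ infinite tapes and some side data, mutually independent under each of the laws $P_0,\dots,P_{J'}$. Suppose $P_j$ differs from $P_0$ only on tape $j$, and the two laws of its first $b$ entries are within total variation distance $1/4$.*

*Suppose an algorithm reads each tape in order, reads at most $J'(b+1)/10$ entries in total, and outputs $\hat\jmath$. Then $P_j(\hat\jmath=j)\le2/5$ for some $j\ge1$.*

*Proof.* Include the algorithm's randomness in the side data. Let $E_j$ be the event that it outputs $j$ or requests entry $b+1$ of tape $j$. The average of $P_0(E_j)$ over $j$ is at most $1/20+1/10$. The event $E_j$ depends on tape $j$ only through its first $b$ entries, so $P_j(E_j)\le P_0(E_j)+1/4$. ∎

### A.4 Proof of Theorem 3.2

Put $z=\zeta/(70\varepsilon)<1$ and $p=20n/M$. Condition (2) implies $M\ge60$. Set
$$q=\begin{cases}0,&N\ge\sqrt M,\\ \lceil\log_2M\rceil,&N<\sqrt M,\end{cases}\qquad \gamma^2=\max\{4,\,2(8pN)^{1/k}\}.$$

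**Step 1: Interpolation weights.** Take $k$ *near nodes* $az^2/k$, for $0\le a<k$, and $q$ *far nodes* $l^2\gamma^2$, for $1\le l\le q$. For each node $v$, let
$$\lambda_v=\prod_{v'\ne v}\frac{1-v'}{v-v'}.$$
Lagrange interpolation gives $P(1)=\sum_v\lambda_vP(v)$ for every polynomial $P$ of degree less than $k+q$. In particular, $\sum_v\lambda_v=1$.

For a near node, each near factor is at most $k/z^2$ in absolute value, and each far factor is at most $1$.

For the far node $l^2\gamma^2$, the near factors multiply to at most $(2/\gamma^2)^k\,l^{-2}$. The far factors multiply, in absolute value, to at most
$$\prod_{l'\ne l}\frac{l'^2}{|l'^2-l^2|}=\frac{2(q!)^2}{(q-l)!\,(q+l)!}\le2.$$
Hence
$$\sum_{\rm near}|\lambda_v|\le k^kz^{-(2k-2)},\qquad \sum_{\rm far}|\lambda_v|\le4(2/\gamma^2)^k\le\min\Big\{2,\frac1{2pN}\Big\}.\tag{4}$$
Together with (2), this gives $p\sum_v|\lambda_v|\le1$.

**Step 2: Two priors.** Let $U_v$ be uniform on $\{\pm\sqrt v\}$. Define the probability measures
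$$\pi_0=p\sum_v(\lambda_v)_+U_v+\beta\delta_0,\qquad \pi_1=pU_1+p\sum_v(-\lambda_v)_+U_v+\beta\delta_0,$$
where $\beta=1-p\sum_v(\lambda_v)_+$.

Both are symmetric. Their moment differences $\kappa_a=\int x^a\,d(\pi_1-\pi_0)$ vanish for $a<2(k+q)$. Moreover, $\pi_1(\{1\})\ge p/2$, and $\pi_0$ puts mass at most $1/(2N)$ outside $[-z,z]$.

**Step 3: Noise hides the difference.** Let $\varphi$ be the $\mathcal N(0,\omega^2)$ density, with $\omega$ large enough that both priors are supported in $[-\omega,\omega]$. Jensen's inequality gives $\pi_0*\varphi\ge e^{-1/2}\varphi$. The Hermite expansion is
$$\frac{((\pi_1-\pi_0)*\varphi)(x)}{\varphi(x)}=\sum_a\frac{\kappa_a\,\mathrm{He}_a(x/\omega)}{\omega^a\,a!}.$$
By orthogonality,
$$\chi^2:=\chi^2(\pi_1*\varphi\,\|\,\pi_0*\varphi)\le e^{1/2}\sum_a\frac{\kappa_a^2}{\omega^{2a}a!}\le5\sup_a\frac{\kappa_a^2}{\omega^{2a}}.$$

- If $q=0$, take $\omega^2=512kS_k$. By (4), $|\kappa_a|\le2pk^k$ for $a\ge2k$. So $M\chi^2\le8000k^{2k}(n^2/M)\,\omega^{-4k}\le1/32$.
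- If $q>0$, take $\omega=2q\gamma$, so that $\omega^2=O(S_k\log^2M)$. Then $|\kappa_a|/\omega^a\le2^{1-a}$, and $\kappa_a=0$ for $a<2q+2$. So $M\chi^2\le2M^{-3}\le1/32$.

In both cases $\omega\ge4$.

**Step 4: Random federations.** Under $P_0$, let $\theta^{(0)}=0$ and draw all coordinates of all peers' parameters independently from $\pi_0$. Under $P_j$, let $\theta^{(0)}=e_j$ and draw the peers' $j$-th coordinates from $\pi_1$ instead.

Under $P_j$, each peer independently satisfies $\|\theta^{(i)}-e_j\|_\infty\le z$ with probability at least $(p/2)(1-J/(2N))\ge5n/M$. The expected number of such peers is at least $4n$. By Chernoff's bound, there are at least $n$ of them with probability at least $1-e^{-9/8}>2/3$.

In that event, (3) gives Assumption 2.3. A loss-preserving algorithm therefore has $P_j(\hat\jmath=j)\ge4/9>2/5$ for every $j$.

**Step 5: Applying the search lemma.** Let each entry of tape $j$ hold one fresh sample of $\xi_j$ from every client. The tapes are independent, and a broadcast round can be simulated by reading at most one entry.

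Take $b=\lfloor s^2/\omega^2\rfloor$. If $b=0$, the total variation condition is trivial. Otherwise the clients' sample means are sufficient for the first $b$ entries, and their noise variance is at least $\omega^2$. The target contributes at most $1/(2\omega)$ to the total variation distance. By Pinsker's inequality, the peers contribute at most $\sqrt{M\chi^2/2}$. The sum is at most $1/8+1/8$.

Lemma A.3 now yields
$$T>\frac{J(b+1)}{10}\ge\frac{Js^2}{10\,\omega^2}=\Omega\Big(\frac{T_0}{\omega^2}\Big).$$
Substituting the two values of $\omega^2$ proves the theorem. ∎

## B Proofs and Details for Section 4

### B.1 Proof of Theorem 4.1(i)

If $n<400\Lambda$ or $nN\le M$, training alone meets the bound. Otherwise run Algorithm 2, noting that $\zeta\le r_h\le r_0\le\sigma$.

**Step 1: Cost.** Let $a_l$ count the attempts at level $l$, treating each call to $\mathrm{Block}(0)$ as a kept attempt. Attempts at one level occupy disjoint time intervals, so at most $M/(\Lambda2^l)$ of them are discarded.

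The number of kept attempts is $\lceil N/2^h\rceil$ at level $h$, and $2a_{l+1}$ at level $l<h$. Since $h\le\Lambda$, downward induction gives
$$2^la_l\le N+2^h+hM/\Lambda\le N+2M.$$
Excluding its recursive calls, an attempt takes $O(\Lambda\sigma^2/r_l^2)=O(\Lambda^22^l\sigma^2/(n\varepsilon^2))$ rounds. Summing over levels gives the deterministic bound
$$O\Big(\Lambda^3\,\frac{(N+M)\sigma^2}{n\varepsilon^2}\Big)=O(\Lambda^3T_0/S).$$

**Step 2: The good event.** For a record $(w,c)$, let $d_i=\|\nabla f^{(i)}(w)-c\|$, and let $A_c$ be the active set from which $c$ was computed. With accurate estimates at level $l$, an assigned client complains if $d_i>15r_l$ and does not complain if $d_i\le13r_l$.

Each active client is assigned to a given record with probability $2^{-l}$. By Chernoff bounds on these assignments, each of the following holds for a given audited record except with probability $e^{-\Lambda/3}$, provided that the estimates are accurate.

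- **(a)** If fewer than $\Lambda2^l$ active clients have $d_i>13r_l$, the record gets at most $2\Lambda$ complaints.
- **(b)** If at least $4\Lambda2^l$ active clients have $d_i>15r_l$, it gets more than $2\Lambda$ complaints.

By Step 1, there are $O(M(N+M))$ estimates and audited records. So with probability at least $2/3$, all estimates are accurate and (a) and (b) always hold. We work on this event. By (1), $I_0$ always remains active.

**Step 3: Kept records have few dissenters.** We claim that every record in a kept level-$l$ attempt satisfies
$$|\{i\in A_c:d_i>15r_l\}|\le5\Lambda2^l.\tag{5}$$

At level $0$, the vector $c$ is within $r_0/\sqrt n\le r_h$ of the mean gradient over $A_c$. By (1), $d_i\le11r_0$ for all $i\in A_c$, so the set in (5) is empty.

Now take a kept attempt at level $l\ge1$. By induction, each of its records satisfies (5) at all lower levels. Consider the record $(w,c)$ chosen in line 3. Let $A^+$ be the active set after that line, and put $A^-=A_c\setminus A^+$. Then
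$$|A^-|<\Lambda2^l<n\le|A^+|.$$

We first show that $A^-$ had little influence on $c$. For $i\in A^-$, let $j(i)$ be the least $j\in\{1,\dots,l-1\}$ with $d_i>15r_j$, or $l$ if there is none. Then $d_i\le15r_{j(i)-1}$, and at most $5\Lambda2^j$ clients have $j(i)=j$. Hence
$$\sum_{i\in A^-}d_i\le75\sqrt2\,\Lambda\sum_{j=1}^l2^jr_j\le\frac{75\sqrt2}{1-2^{-1/2}}\,\Lambda2^lr_l\le400\Lambda2^lr_l\le nr_l.$$
It follows that
$$\Big\|\sum_{i\in A^+}\big(\nabla f^{(i)}(w)-c\big)\Big\|\le|A_c|\,r_h+nr_l\le3|A^+|\,r_l.$$

Thus the mean gradient over $A^+$ is within $3r_l$ of $c$. By (1), every gradient in $A^+$ is within $10r_l$ of that mean. So $d_i\le13r_l$ on $A^+$.

At the audit, only members of $A^-$ could therefore have $d_i>13r_l$. By (a), the chosen record got at most $2\Lambda$ complaints. It had the most complaints, so the same is true of every record in the attempt.

By (b), for every record, fewer than $4\Lambda2^l$ clients active at the audit have $d_i>15r_l$. Fewer than $\Lambda2^l$ other clients were removed during the attempt. This proves (5).

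**Step 4: Accuracy.** At level $h$ we have $5\Lambda2^h<n$. So for every returned record, some $i\in I_0$ has $d_i\le15r_h$, and
$$\|c-\nabla f(w)\|\le\tfrac{15}{16}\varepsilon+\zeta\le\varepsilon.$$
The returned steps form an accurate run. ∎

### B.2 Proof of Theorem 4.1(ii)

Use the federation of Appendix A.2 and put $b=\lfloor s^2/4\rfloor$. The laws of $b$ samples from $\mathcal N(0,s^2)$ and from $\mathcal N(1,s^2)$ are within total variation distance $\sqrt b/(2s)\le1/4$.

**Known cluster.** Under $P_j$, give clients $0,\dots,n-1$ the parameter $e_j$ and all others the parameter $0$. Under $P_0$, all parameters are $0$. Pool the first $n$ clients' samples of $\xi_j$ on tape $j$, and treat all other samples as side data. A round reads at most $n$ entries, so Lemma A.3 gives
$$T\ge\frac{Js^2}{40n}=\Omega(T_0/n).$$

**Hidden cluster.** Let $J'=\min\{J,\lfloor M/n\rfloor\}\ge20$. Fix disjoint groups of $n-1$ peers with parameters $e_1,\dots,e_{J'}$, and give the remaining peers the parameter $0$. The target has parameter $e_j$ under $P_j$ and $0$ under $P_0$.

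Every $P_j$ with $j\ge1$ satisfies Assumption 2.3. The peers' laws do not depend on $j$, so their samples are side data. Only the target reads the tapes, and Lemma A.3 gives $T\ge J's^2/40$.

Combining the two bounds,
$$T=\Omega\Big(\frac{\sigma^2}{\varepsilon^2}\max\Big\{\frac Nn,\ \min\Big\{N,\frac Mn\Big\}\Big\}\Big)=\Omega(T_0/S).\qquad∎$$
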